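\documentclass[reqno,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}

\title[]{Uniform and exact rates for gradient descent\\ with exponential stepsizes and restarts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study gradient descent with stepsizes $\tau,\tau e^{r},\tau e^{2r},\dots$, restarted whenever the gradient grows. Cl\'ement and Steinerberger gave a formula for its rate on a fixed quadratic as $r\to0$ outside an exceptional set. We prove that, if the condition number is at least $20$, their rate is guaranteed up to a factor $1-Cr$ for \emph{every} $r\le r_0$ and \emph{every} initial point near a non-degenerate minimum of a $C^2$ function. Here $C$ and $r_0$ are absolute constants. For small condition numbers their formula can fail, and we find the correct one. For almost every initial point we also determine the term of order $r$, which oscillates, and under an explicit arithmetic condition the exact rate at fixed $r$. Finally, we prove global convergence on coercive Morse functions.
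\end{abstract}

\maketitle

\section{Introduction and Results}

\subsection{Introduction}
Let $f\in C^2(\mathbb R^d)$. Cl\'ement and Steinerberger \cite{CS} proposed to multiply the stepsize of gradient descent by $e^r$ in every step and to reset it to its initial value $\tau$ as soon as the gradient grows. For $f(x)=\lambda x^2/2$, the first $N$ steps multiply $x_0$ by
$$P_N(q)=\prod_{k=0}^{N-1}\left(1-qe^{rk}\right),\qquad q=\tau\lambda,$$
and the reset happens when the stepsize passes $2/\lambda$. In higher dimensions the flat directions can hide the growth of the steep ones for a while, so the stepsize can climb well beyond $2/\lambda_{\max}$.

The main theorem of \cite{CS} describes the resulting rate for a quadratic $f$. It requires $r$ to avoid an unspecified exceptional set and to be small in terms of $f$, $\tau$ and $x_0$, and it gives no bound on the error. This leaves three questions. Does one fixed $r$ work for all problems? How does the rate depend on $r$? What happens when $f$ is not quadratic? We address all three.

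\subsection{Algorithm}
Write $g_n=\nabla f(x_n)$ and $k_0=0$. Algorithm 1 of \cite{CS} is
$$x_{n+1}=x_n-\tau e^{rk_n}g_n,\qquad
k_{n+1}=\begin{cases}k_n+1&\text{if }\|g_{n+1}\|\le\|g_n\|,\\ 0&\text{otherwise.}\end{cases}$$
The indices $0=n_0<n_1<\dots$ with $k_n=0$ are the \emph{restart times}. The steps from $x_{n_s}$ to $x_{n_{s+1}}$ form a \emph{run} of length $N_s=n_{s+1}-n_s$. The last step of a run increases the norm of the gradient, and the other steps do not.

\subsection{Main Results}
Let $x^*$ be a local minimum whose Hessian has extreme eigenvalues $0<\lambda_{\min}\le\lambda_{\max}<1/\tau$. Put
$$A=\tau\nabla^2f(x^*),\qquad a=\tau\lambda_{\min},\qquad b=\tau\lambda_{\max},\qquad \kappa=b/a.$$
With Spence's function $\Phi(y)=-\int_0^y z^{-1}\log|1-z|\,dz$, define
$$F(q,t)=\Phi(qe^t)-\Phi(q)=-\int_0^t\log|1-qe^s|\,ds,\qquad \sigma_q=\log(2/q).$$
For $a<b$ let $X=X(a,b)$ be the unique positive solution of $F(a,X)=F(b,X)$, and let $X(a,a)=0$. The theorem of \cite{CS} states that the limiting rate is $F(a,X)/X$ and that runs have average length about $X/r$. We use instead
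$$T(a,b)=\max\{X,\sigma_b\},\qquad M(a,b)=F(b,T),\qquad c(a,b)=M/T,$$
and omit the arguments when they are $(a,b)$. If $X\ge\sigma_b$, then $c$ is the constant of \cite{CS}. If $X<\sigma_b$, the statement in \cite{CS} has to be corrected (see \S\ref{ex:small}).

\begin{thm}[Uniform rate]\label{t1}
There are absolute constants $C,r_0>0$ with the following property. Let $0<r\le r_0$ and
$$c_*=\min\{c(a,b),c(a,a)\},\qquad
\varepsilon=\begin{cases}r&\text{if }\kappa\ge20,\\ r\log(1/r)&\text{if }\kappa<20.\end{cases}$$
Then $C\varepsilon\le1/2$, and $x^*$ has a neighborhood $U$ such that, for every $x_0\in U$ and every restart time $n$,
$$\|x_n-x^*\|\le C\,e^{-(1-C\varepsilon)c_*n}\,\|x_0-x^*\|.$$
Along all indices, $\limsup n^{-1}\log\|x_n-x^*\|\le-(1-C\varepsilon)c_*$. If $f$ is quadratic, then $U=\mathbb R^d$. If $\kappa\ge20$, then $c_*=c=F(a,X)/X$.
\end{thm}

A matching lower bound on $\|x_n-x^*\|$ must exclude those $r$ for which a factor of $P_N(q)$ nearly vanishes. We measure this by
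$$\omega_q=-\log\left|2\sin\frac{\pi\log q}{r}\right|,\qquad \Omega=1+\max_q|\omega_q|,$$
where $q$ runs over the positive eigenvalues of $A$. Let $\ell_q(N)=\log|P_N(q)|$, extended to real $N\ge0$ by linear interpolation.

\begin{thm}[Exact rate]\label{t2}
There is $\delta>0$, depending only on the spectrum of $A$, such that the following holds whenever $r\Omega\le\delta$, for almost every $x_0$ in a neighborhood of $x^*$. Write $R_n=-n^{-1}\log\|x_n-x^*\|$.
\begin{enumerate}
\item For all large $n$ and $s$ we have $R_n=c+o(1)$ and $rN_s=T+o(1)$, where $o(1)$ refers to $r\Omega\to0$.
\item Let $X>\sigma_b$ and $ae^T\ne1$; both hold if $\kappa\ge20$. Let $N_*$ be the unique positive solution of $\ell_a(N_*)=\ell_b(N_*)$, and let $c_r=-\ell_b(N_*)/N_*$. Then $R_n=c_r+O(r^2)$ for all large $n$. If $\operatorname{dist}(N_*,\mathbb Z)>Cr$, then
$$\lim_{n\to\infty}R_n=c_r\qquad\text{and}\qquad\lim_{s\to\infty}n_s/s=N_*.$$
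With $\phi_q=\log|1-qe^T|$ and $W_q=-\frac12\log(1-q)+\omega_q\mathbf 1_{\{qe^T>1\}}$,
\begin{equation}\label{expansion}
c_r=c+\frac rT\left(\frac{(\phi_b+c)W_a-(\phi_a+c)W_b}{\phi_b-\phi_a}-\frac c2\right)+O(r^2\Omega^2).
\end{equation}
\item Let $X<\sigma_b$ and $\sigma_b/r\notin\mathbb Z$. Then all but finitely many runs have length $N_*=\lfloor\sigma_b/r\rfloor+2$, and $\lim R_n=-\ell_b(N_*)/N_*$.
\end{enumerate}
The constants and error bounds depend only on the spectrum of $A$. If $f$ is quadratic, the conclusions hold whenever $x_0-x^*$ has nonzero components in the eigenspaces of $a$ and of $b$.
\end{thm}

\begin{thm}[Global convergence]\label{t3}
Suppose that $K=\{f\le f_0\}$ is compact, that all critical points in $K$ are non-degenerate, and that $\tau\|\nabla^2f\|<1$ on $K$. There are $r_1,\delta>0$ such that, for every $r\le r_1$ and every $x_0\in K$, the iterates converge to a critical point in $K$. If in addition $r\Omega\le\delta$ at each of these points and $r$ avoids a countable set, then for almost every $x_0\in K$ the limit is a local minimum and the conclusions of Theorem~\ref{t2} hold.
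\end{thm}

\textbf{Comments.}
\begin{enumerate}
\item Theorem~\ref{t1} has no exceptional set, and $C,r_0$ do not depend on $d,\kappa,\tau$ or $x_0$. In particular, it covers $r$ fixed and $\kappa\to\infty$. In that regime a typical run reduces the error only by a factor $1-O(1/(r\kappa))$, so the proof cannot afford to lose a constant factor per run.
\item The constant $c_*$ is optimal. By Theorem~\ref{t2}, a quadratic has limiting rate $c(a,b)$ from a generic point and $c(a,a)$ from the lowest eigenspace. A loss of order $r$ does occur (see \S\ref{ex:sharp}).
\item Theorem~\ref{t3} applies, for small enough $\tau$, to the sublevel sets of the Rosenbrock, softplus and Himmelblau functions, which are studied numerically in \cite{CS}.
\end{enumerate}

\subsection{Comparison to standard gradient descent}
The constant stepsize $\tau$ gives the rate $-\log(1-b/\kappa)$, which is essentially linear in $\tau$. It was observed in \cite{CS} that the limiting constant $c$ depends only logarithmically on $\tau$. Theorem~\ref{t1} turns this into a guarantee at a fixed $r$ and at finite times.

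\begin{corollary}
If $\kappa\ge20$, $r\le r_0$ and $x_0\in U$, then at every restart time
$$\|x_n-x^*\|\le C\exp\left(-\frac{n}{\kappa\log(13/b)}\right)\|x_0-x^*\|.$$
\end{corollary}

\subsection{Related results}
The algorithm, the appearance of $\Phi$, the equation for $X$, and the use of the unimodality of $F(\cdot,t)$ to single out the extreme eigenvalues are all due to \cite{CS}. We know of no other analysis of this method. Its relatives include the bold driver \cite{Bat,Vogl}, exponential stepsizes without restarts \cite{Ho}, and adaptive restarts of momentum methods \cite{OC}. Schedules designed with knowledge of $\kappa$, such as \cite{AP}, achieve a better dependence on $\kappa$.

Several of our tools have precedents. The monotonicity argument in \S\ref{settle} is modeled on the analysis of steepest descent by Akaike \cite{Ak} and Forsythe \cite{Fo}. For the Barzilai--Borwein method, Yang and Yuan \cite{YY} obtain a sharp rate from a weighted geometric mean of the two ends of the spectrum and transfer it to nonlinear problems; our Lyapunov function is also a weighted geometric mean. Lemma~\ref{product}(iii) is a variant of the known asymptotics of $q$-products \cite{AR,Mo}. Saddle avoidance through stable manifolds is the subject of \cite{Lee}, and we pull back null sets for generic stepsizes as Mu\c sat and Boumal \cite{MB} do. In those two papers the stepsize is eventually constant. Here it is not, so we combine the usual cone argument with a count of the possible sequences of runs.

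\section{The Product Lemma}

We first compare $\ell_q$ with $F$ and then collect the properties of $F$ that are needed.

\begin{lemma}[Product Lemma]\label{product}
Let $0<q<1$ and $0<r\le1/2$, and let $N\ge1$ be an integer.
\begin{enumerate}
\item[(i)] Let $t=r(N-1)$. If $qe^t\le1$, then $\ell_q(N)\le-F(q,t)/r$. Otherwise $\ell_q(N)\le-F(q,t)/r+\frac12\log(qe^t)+C$ with an absolute constant $C$.
\item[(ii)] For fixed $q$ and bounded $rN$, both $\ell_q(N)+F(q,rN)/r$ and $\ell_q(N)-\ell_q(N-1)$ are $O(|\omega_q|+\log(1/r))$.
\item[(iii)] If moreover $qe^{rN}$ is bounded away from $1$, then
$$\ell_q(N)=-\frac{F(q,rN)}r+\frac12\log\frac{1-q}{|1-qe^{rN}|}-\omega_q\mathbf 1_{\{qe^{rN}>1\}}+O(r).$$
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\ell_q(N)=\sum_{k<N}\varphi(rk)$ with $\varphi(s)=\log|1-qe^s|$. On each side of $s_0=\log(1/q)$ the function $\varphi$ is monotone and concave, and $\varphi(s)-\log|s-s_0|$ is a fixed smooth function of $s-s_0$.

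(i) If $t\le s_0$, then $\varphi$ is negative and decreasing on $[0,t]$, which gives the claim. Otherwise write the sum as $\frac12\varphi(0)+\frac12\varphi(t)$ plus the trapezoidal sum over the cells $[rk,rk+r]\subset[0,t]$. On a cell not containing $s_0$, the average of the two endpoint values is at most the mean of $\varphi$, by concavity. On a cell containing $s_0$, the endpoint values are at most $\log r+C$ and the mean is at least $\log r-C$.

(ii) The distance from $s_0$ to $r\mathbb Z$ is comparable to $re^{-\omega_q}$, which bounds each summand. Remove the summands within distance $r$ of $s_0$ and compare the two remaining monotone sums with their integrals.

(iii) The Euler--Maclaurin formula for a smooth function $\chi$ is
$$\sum_{k<N}\chi(rk)=\frac1r\int_0^{rN}\chi+\frac{\chi(0)-\chi(rN)}2+O(r).$$
If $rN<s_0$, apply it to $\varphi$. Otherwise apply it to $\varphi(s)-\log|s-s_0|$ and put $\vartheta=s_0/r$. The reflection formula and Stirling's formula give
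\begin{align*}
\prod_{k<N}|k-\vartheta|&=\frac{|\sin\pi\vartheta|}{\pi}\,\Gamma(1+\vartheta)\Gamma(N-\vartheta)\\
&=|2\sin\pi\vartheta|\sqrt{\frac{\vartheta}{N-\vartheta}}\,\exp\left(\int_0^N\log|u-\vartheta|\,du+O(r)\right).
\end{align*}
So $\log|s-s_0|$ obeys the same summation formula with the extra term $-\omega_q$.
\end{proof}

Let $\psi(s)=-\log|1-e^s|$. Then $F(q,t)/t$ is the mean of $\psi$ over $[\log q,\log q+t]$.

\begin{lemma}\label{shape}
Let $0<p\le q<1$.
\begin{enumerate}
\item[(i)] $F(q,\cdot)$ increases strictly up to $\sigma_q$ and decreases strictly afterwards. For $t>0$, $F(\cdot,t)$ increases strictly up to $2/(1+e^t)$ and decreases strictly afterwards.
\item[(ii)] $X(p,q)$ is well defined and smaller than $\sigma_p$. Moreover
\begin{align*}
\min\{F(p,t),F(q,t)\}&\le M(p,q)\qquad(t\ge0),\\
\max\{F(p,t),F(q,t)\}&\ge M(p,q)\qquad(\sigma_q\le t\le\sigma_p).
\end{align*}
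Both inequalities are strict for $t\ne T(p,q)$, and the first is an equality at $t=T(p,q)$.
\item[(iii)] The mean of $\psi$ over an interval is a quasi-concave function of either endpoint.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from $\partial_tF=-\log|1-qe^t|$ and $q\,\partial_qF=\log(1-q)-\log|1-qe^t|$. It gives (ii) for $p=q$.

Let $p<q$. The difference $F(q,t)-F(p,t)$ vanishes at $0$, increases while $e^t<2/(p+q)$ and then decreases. By (i) it is negative at $\sigma_p$. So it has one positive zero $X(p,q)<\sigma_p$. The minimum in (ii) is the increasing function $F(p,t)$ before this zero and is $F(q,t)$ after it. Hence its only maximizer is $T(p,q)$. For the second inequality, use that $F(q,\cdot)$ decreases on $[\sigma_q,T(p,q)]$ and that $F(p,\cdot)$ increases on $[T(p,q),\sigma_p]$.

For (iii), note that $\psi$ increases strictly on $(-\infty,0)$ and decreases strictly on $(0,\infty)$. Fix $\gamma\in\mathbb R$. As one endpoint moves away from the other, the integral of $\psi-\gamma$ starts at $0$, then decreases, increases and decreases, where some phases may be absent. So the positions at which the mean is at least $\gamma$ form an interval.
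\end{proof}

We use the following values. They come from $\Phi(y)=\sum_{k\ge1} y^k/k^2$ for $y\le1$ and $\Phi(y)=\pi^2/3-\Phi(1/y)-\frac12\log^2y$ for $y>1$.
$$\begin{array}{c|cccccc}
y&0.5&0.65&1&2&3&13\\ \hline
\Phi(y)&0.582\ldots&0.806\ldots&1.644\ldots&2.467\ldots&2.320\ldots&-0.078\ldots
\end{array}$$

\begin{lemma}\label{constants}
The following hold with an absolute constant $C$.
\begin{enumerate}
\item[(i)] $be^T<13$. If $\kappa\ge20$, then $T=X$ and $be^T>3$.
\item[(ii)] If $0<q<1$, $t\ge1/2$ and $qe^t\le3$, then $F(q,t)\ge qe^t/C$. In particular $M\ge1/(C\kappa)$.
\item[(iii)] If $q\in[a,b]$, $t\ge T$ and $qe^t\le2$, then $F(q,t)\ge c_*t$. If $\kappa\ge20$, then $c_*=c$ and it suffices that $qe^t\le3$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Lemma~\ref{shape}(ii) gives $M>0$. Hence $\Phi(be^T)>0$ and $be^T<13$. If $\kappa\ge20$ and $be^t=3$, then $F(b,t)\ge\Phi(3)-\Phi(1)>\Phi(1/2)>F(a,t)$, so $X>t$.

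(ii) With $z=qe^t$ we have $F(q,t)\ge\Phi(z)-\Phi(\min\{1,e^{-1/2}z\})$. The right side is continuous and positive on $(0,3]$, and it is asymptotic to $(1-e^{-1/2})z$ at $0$. For the bound on $M$, take $t=\sigma_b$ in Lemma~\ref{shape}(ii).

(iii) Let $m_\zeta(q)$ be the mean of $\psi$ over $[\log q,\log\zeta]$. Take $\zeta=2$, or $\zeta\in\{2,3\}$ if $\kappa\ge20$, and suppose $qe^t\le\zeta$. Then $q_0=\zeta e^{-T}$ satisfies $a\le q\le q_0\le b$, and $m_\zeta(q_0)=F(q_0,T)/T$. Two applications of Lemma~\ref{shape}(iii) give
$$\frac{F(q,t)}t\ge\min\left\{\frac{F(q,T)}T,\,m_\zeta(q)\right\}\ge\min\left\{\frac{F(q,T)}T,\,\frac{F(q_0,T)}T,\,m_\zeta(a)\right\}.$$
The first two entries are at least $c$ by Lemma~\ref{shape}(i),(ii), and $m_2(a)=c(a,a)$. This proves the first claim.

If $\kappa\ge20$, then $ae^T<1$ and $a<1/20$, so $c=F(a,T)/T\le m_1(a)\le\Phi(1)/\log20<0.55$. The means of $\psi$ over $[0,\log2]$ and $[0,\log3]$ exceed $0.6$. Hence $m_\zeta(a)\ge m_1(a)\ge c$ for $\zeta=2,3$.
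\end{proof}

\section{Proof of Theorem \ref{t1}}

Let $x^*=0$. In this section $C$ denotes absolute constants and $r$ is smaller than an absolute constant. For a vector $v$ and an eigenvalue $q$ of $A$, let $v_q$ be the length of the projection of $v$ onto the eigenspace of $q$. Sums and maxima over $q$ run over the eigenvalues of $A$.

\subsection{Reduction to one linear run}
Call a pair $(v,N)$ with $v\ne0$ \emph{admissible} if $be^{r(N-1)}\ge2$, $ae^{r(N-2)}\le2$ and
\begin{equation}\label{adm}
\|AP_{N-1}(A)v\|\le\min\big\{\|AP_{N-2}(A)v\|,\ \|AP_N(A)v\|\big\}.
\end{equation}
If $f$ is quadratic, the starting point and the length of any completed run form an admissible pair. In general this holds in the limit.

\begin{lemma}\label{linear}
Fix $f,\tau,r$. A run that starts close enough to $0$ either reaches $0$ or ends within $\sigma_a/r+2$ steps. If $v^j\to0$ are starting points of completed runs of lengths $N_j$, then the endpoints are $P_{N_j}(A)v^j+o(\|v^j\|)$, and every limit point of $(v^j/\|v^j\|,N_j)$ is admissible.
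\end{lemma}

\begin{proof}
We have $\tau\nabla f(x)=Ax+o(\|x\|)$. So for bounded $k$, the $k$-th iterate of a run from $v$ is $P_k(A)v+o(\|v\|)$. Also, a step of size $\tau e^{rk}$ changes the gradient $g$ to $(I-e^{rk}A)g+o(\|g\|)$. Thus, near $0$, no step with $be^{rk}<2$ ends the run, and the first step with $ae^{rk}>2$ ends it unless $g=0$. The restart rule gives \eqref{adm} in the limit.
\end{proof}

The key is a Lyapunov function that interpolates between two norms:
$$V(v)=\|v\|^{1-\eta}\,\|v\|_*^{\eta},\qquad\|v\|_*=\|A^{3/2}v\|,\qquad\eta=\min\{1,400/\kappa\}.$$
A run that ends early makes too little progress in $\|\cdot\|$, but it then makes much more in $\|\cdot\|_*$. A long run may increase $\|\cdot\|_*$, but the exponent $\eta$ makes this no more costly than losing a bounded number of steps.

\begin{lemma}\label{lyap}
If $(v,N)$ is admissible, then $V(P_N(A)v)\le e^{-(1-C\varepsilon)c_*N}V(v)$.
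\end{lemma}

This lemma implies Theorem~\ref{t1}. The function $V$ is continuous and homogeneous of degree one. By Lemma~\ref{linear} and compactness, the same inequality with $C+1$ in place of $C$ holds for all completed runs of the algorithm that start in a small sublevel set $U$ of $V$. For quadratics it holds everywhere. We multiply over the runs and use
$$a^{3\eta/2}\|v\|\le V(v)\le b^{3\eta/2}\|v\|,\qquad\kappa^{\eta}\le400.$$
The bound on the $\limsup$ follows because runs have bounded length, unless the iterates reach $0$ and stay there. The last assertion of the theorem is contained in Lemma~\ref{constants}.

\subsection{The last two steps of a run}\label{lasttwo}
We now prove Lemma~\ref{lyap}. Let $(v,N)$ be admissible and let $0<\theta\le1/2$. Put
$$v^+=P_N(A)v,\qquad t=r(N-1)\ge\sigma_b,\qquad t'=t-2r,\qquad Z=be^t\ge2.$$

For the last step, let $w=P_{N-1}(A)v$ and $z=qe^t$. Since $(1-z)^2-1=z(z-2)$, condition \eqref{adm} gives $\sum q^3(z-2)w_q^2\ge0$. Hence
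\begin{equation}\label{last}
\|w\|_*^2\le\frac{CZ}\theta\sum_{z\ge2-\theta}q^3w_q^2.
\end{equation}
We have $\|v^+\|_*\le Z\|w\|_*$, and $w_q\le2v_q^+$ when $z\ge3/2$. Therefore
\begin{equation}\label{short}
\|v^+\|_*\le C\theta^{-1/2}\,\|v\|_*\max_{qe^t\ge2-\theta}|P_N(q)|\qquad\text{if }Z\le14.
\end{equation}

For the step before it, let $y=P_{N-2}(A)v$ and now $z=qe^{t-r}$. Condition \eqref{adm} gives $\sum z^3(z-2)y_q^2\le0$. Hence
\begin{equation}\label{penult}
\sum_{z>2+\theta}z^4y_q^2\le\frac C\theta\sum_{z\le2}z^3y_q^2.
\end{equation}
We have $(v_q^+)^2=(1-z)^2(1-e^rz)^2y_q^2$. The multiplier is at most $1+Cz$ for $z\le3$ and at most $Cz^4$ for $z\ge2$. So \eqref{penult} yields
\begin{equation}\label{long}
\|v^+\|^2\le\sum_{z\le2+\theta}\Big(1+\frac{Cz}\theta\Big)y_q^2,\qquad
\|v^+\|_*^2\le\frac{CZ^3}\theta\sum_{z\le2+\theta}q^3y_q^2.
\end{equation}
For the second inequality we used that $q$ is proportional to $z$ and that $z^7\le Z^3z^4$.

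\subsection{The case $\kappa<20$}
Take $\theta=r$. After rescaling, $V$, $\|\cdot\|$ and $\|\cdot\|_*$ agree up to absolute factors. We have $c_*\le\Phi(2)/\log2$. Also $T\le\sigma_a\le C\sigma_b$, so Lemma~\ref{constants}(ii), applied to $(a,b)$ and to $(a,a)$, gives $c_*N\ge1/(Cr)$. It therefore suffices to show that one of the two norms is multiplied by at most $Cr^{-1/2}e^{-c_*N}$.

Suppose $t\le T+2r$. Then $Z\le14$. If $qe^t\ge2-r$, then $qe^{t+r}\ge2$, and Lemma~\ref{shape}(i) gives
$$F(q,t)\ge F(q,t+r)-Cr\ge F(b,t+r)-Cr\ge M-Cr\ge c_*rN-Cr.$$
Now apply \eqref{short} and Lemma~\ref{product}(i).

Suppose $t>T+2r$. Then $t'>T$, and every $q$ occurring in \eqref{long} has $qe^{t'}\le(2+r)e^{-r}\le2$. Lemmas~\ref{product}(i) and~\ref{constants}(iii) give $\ell_q(N-2)\le-c_*N+C$. Now apply the first inequality in \eqref{long}.

\subsection{The case $\kappa\ge20$}
Take $\theta=1/2$. Here $c_*=c$ and $F(a,T)=F(b,T)=M\le\Phi(0.65)<0.81$. For $\sigma_b\le u\le T$ we have
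\begin{equation}\label{slopes}
F(a,u)\ge M-\frac{40}\kappa(T-u),\qquad F(b,u)\ge M+\frac{T-u}3.
\end{equation}
The first inequality holds because $-\log(1-13/\kappa)\le40/\kappa$. For the second, the mean of the increasing function $\log(be^s-1)$ over $[u,T]$ is at least its mean over $[\sigma_b,\log(3/b)]$. The latter is $(\Phi(2)-\Phi(3))/\log(3/2)>1/3$.

Let $C_1\ge1$ be a large absolute constant.

\emph{Short runs: $t\le T-C_1r$.} We have $T-t<\log(13/2)<2$ and $F(e^{-t},t)\ge\Phi(1)-\Phi(1/2)>1.06$. So for eigenvalues with $qe^t>1$,
$$F(q,t)\ge\min\{F(e^{-t},t),F(b,t)\}\ge M+\frac{T-t}8.$$
For eigenvalues with $qe^t\le1$ we have $F(q,t)\ge F(a,t)$, and Lemma~\ref{product}(i) has no error term. If $C_1$ is large enough to absorb the constants in \eqref{short} and Lemma~\ref{product}(i), we obtain
$$r\log\frac{\|v^+\|_*}{\|v\|_*}\le-M-\frac{T-t}{10},\qquad
r\log\frac{\|v^+\|}{\|v\|}\le-M+\frac{40}\kappa(T-t).$$
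Since $40(1-\eta)/\kappa\le\eta/10$, it follows that $r\log(V(v^+)/V(v))\le-M=-cT\le-crN$.

\emph{Long runs: $t>T-C_1r$.} Let $G$ be the minimum of $F(q,t')$ over the eigenvalues with $qe^{t'}\le3$. These include $a$ and all $q$ occurring in \eqref{long}. By Lemma~\ref{constants}(ii), each of them satisfies $z\le CF(q,t')$, where $z=qe^{t-r}$. In particular $Z/\kappa\le CG$. The error term of Lemma~\ref{product}(i) vanishes for $qe^{t'}\le1$, so for all these $q$
$$\ell_q(N-2)+\tfrac12\log(1+Cz)\le-\frac{F(q,t')}r+Cz\le-(1-Cr)\frac Gr.$$
Thus \eqref{long} gives
$$\log\frac{\|v^+\|}{\|v\|}\le-(1-Cr)\frac Gr,\qquad
\log\frac{\|v^+\|_*}{\|v\|_*}\le-(1-Cr)\frac Gr+CZ.$$
Since $\eta Z\le CG$, we conclude that $\log(V(v^+)/V(v))\le-(1-Cr)G/r$.

If $t'\ge T$, then $G\ge ct'$ by Lemma~\ref{constants}(iii). Otherwise $\sigma_b\le T-Cr\le t'<T$. Then Lemma~\ref{shape}(i), \eqref{slopes} and Lemma~\ref{constants}(ii) give
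$$G\ge M-Cr/\kappa\ge(1-Cr)M\ge(1-Cr)ct'.$$
Finally $t'=r(N-3)\ge(1-Cr)rN$, because $rN\ge\log2$. This proves Lemma~\ref{lyap} and Theorem~\ref{t1}. \qed

\subsection{Proof of the Corollary}
By Lemma~\ref{constants}(i), $M=F(a,T)\ge ae^T-a\ge2/\kappa$ and $T\le\log(13/b)$. Now use Theorem~\ref{t1} with $1-Cr\ge1/2$. \qed

\section{Proof of Theorem \ref{t2}}

Constants may now depend on the spectrum of $A$. We write $o(1)$ for a quantity bounded by a function of $r\Omega$ that tends to $0$ with $r\Omega$ and depends only on the spectrum. We write $o_s(1)$ for a quantity that tends to $0$ as $s\to\infty$ along a fixed trajectory with fixed $r$.

Consider a trajectory that converges to $x^*=0$ without reaching it. Put
$$v^s=x_{n_s},\qquad t_s=rN_s,\qquad\gamma_s=r\log\frac{\|v^s\|}{\|v^{s+1}\|}.$$
By Lemma~\ref{linear},
\begin{equation}\label{pseudo}
\begin{gathered}
v^{s+1}=P_{N_s}(A)v^s+o_s(1)\|v^s\|,\\
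(v^s/\|v^s\|,N_s)\text{ is within }o_s(1)\text{ of an admissible pair.}
\end{gathered}
\end{equation}
Since $\Omega<\infty$, the matrices $P_N(A)$ are invertible. So the error in \eqref{pseudo} is also $o_s(1)\|v^{s+1}\|$. All statements below are for large $s$.

\subsection{The run lengths settle}\label{settle}
Say that $q$ is \emph{visible} in $v$ if $v_q\ge\nu\|v\|$, where $\nu=(re^{-\Omega})^{C}$ with $C$ large. Note that $r\log\nu=o(1)$.

Apply \eqref{last} and \eqref{penult} with $\theta=r$ to an admissible pair; here $Z\le2e^r\kappa$ is bounded. We find an eigenvalue $q$ with $qe^t\ge2-r$ and $w_q\ge\sqrt r\|w\|/C$, and an eigenvalue $p$ with $pe^{t-r}\le2+r$ and $y_p\ge\sqrt r\|y\|/C$. By the bound on single factors in Lemma~\ref{product}(ii), both are visible in $v^+$, even with threshold $2\nu$. Hence, by \eqref{pseudo}, there are eigenvalues $p_s,q_s$, visible in $v^{s+1}$, with
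$$\sigma_{q_s}-o(1)\le t_s\le\sigma_{p_s}+o(1).$$
The spectrum is finite, so $p_s\le q_s$ if $\delta$ is small.

By \eqref{pseudo} and Lemma~\ref{product}(ii), an eigenvalue $q$ visible in $v^{s+1}$ satisfies $F(q,t_s)\le\gamma_s+o(1)$. Likewise, one visible in $v^s$ satisfies $\gamma_s\le F(q,t_s)+o(1)$. With Lemma~\ref{shape}(ii) this gives
\begin{align*}
M(p_s,q_s)-o(1)&\le\max_{q\in\{p_s,q_s\}}F(q,t_s)\le\gamma_s+o(1)\\
&\le\min_{q\in\{p_{s-1},q_{s-1}\}}F(q,t_s)+o(1)\le M(p_{s-1},q_{s-1})+o(1).
\end{align*}
There are only finitely many values $M(p,q)$. So for small $\delta$ the sequence $M(p_s,q_s)$ is nonincreasing, and it is eventually equal to a constant $M'$. From then on every term in the chain is $M'+o(1)$. The strictness in Lemma~\ref{shape}(ii) and compactness give
$$t_s=T(p_s,q_s)+o(1)=T(p_{s-1},q_{s-1})+o(1).$$
There are only finitely many values $T(p,q)$, so $T(p_s,q_s)$ is also eventually a constant $T'$. Thus, for some eigenvalues $p\le q$,
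\begin{equation}\label{settled}
t_s=T'+o(1),\qquad\gamma_s=M'+o(1),\qquad(T',M')=(T(p,q),M(p,q)).
\end{equation}

Call the trajectory \emph{typical} if $(T',M')=(T,M)$. For typical trajectories, summing \eqref{settled} over $s$ proves (1), since within a run the norm changes only by factors bounded above and below independently of $s$.

\subsection{Almost every trajectory is typical}\label{null}
By Lemma~\ref{shape},
$$M'\ge\min\{F(p,T),F(q,T)\}\ge M\ge\min\{F(a,T'),F(b,T')\},$$
and equality throughout forces $(T',M')=(T,M)$. Suppose the trajectory is not typical. Let $E$ be the sum of the eigenspaces of those $q$ with $F(q,T')<M'$. Then $E$ contains the eigenspace of $a$ or that of $b$.

Let $\mathcal N$ be the set of lengths allowed by \eqref{settled}, so $|\mathcal N|\le C/r$. By Lemma~\ref{product}(ii) there are numbers
$$\beta=e^{-(M'-o(1))/r},\qquad\alpha=\beta e^{1/(Cr)}\le1$$
such that $\|v^{s+1}\|\le\beta\|v^s\|$ and, for all $N\in\mathcal N$, the eigenvalues of $P_N(A)$ have modulus at least $\alpha$ on $E$ and at most $\beta$ on $E^\perp$.

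If $f$ is quadratic, a nonzero component in $E$ would eventually exceed $\|v^s\|$. So the trajectory is typical whenever the components of $x_0$ for $a$ and $b$ are nonzero.

For general $f$, let $S_N$ be the composition of the gradient steps of sizes $\tau,\dots,\tau e^{r(N-1)}$. It is $C^1$ with derivative $P_N(A)$ at $0$. Choose a closed ball $B$ of radius $\rho$ about $0$ on which $S_N-P_N(A)$ is $(\beta/2)$-Lipschitz for all $N\in\mathcal N$. Suppose two points of $B$ differ by $(\Delta_1,\Delta_2)\in E\oplus E^\perp$ with $\|\Delta_2\|\le\|\Delta_1\|$. Then their images differ by $(\Delta_1',\Delta_2')$ with
$$\|\Delta_1'\|\ge(\alpha-\beta)\|\Delta_1\|\ge\frac\alpha2\|\Delta_1\|\ge2\beta\|\Delta_1\|\ge\|\Delta_2'\|,$$
and the estimate can be iterated. Given $L_1,\dots,L_j\in\mathcal N$, the compact set
$$\{v\in B:\ \|S_{L_i}\circ\dots\circ S_{L_1}(v)\|\le\beta^i\rho\text{ for all }i\le j\}$$
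therefore meets each translate of $E$ in a set of diameter at most $2\rho(2\beta/\alpha)^j$. By Fubini's theorem, the union $Y_j$ of these sets over all $L_1,\dots,L_j$ has measure at most $C_d\,\rho^d(2|\mathcal N|\beta/\alpha)^j$. For small $\delta$ we have $2|\mathcal N|\beta/\alpha<1$. So $\bigcap_jY_j$ is a null set, and it contains $v^s$ for large $s$.

Let $Y$ be the union of $\{0\}$ and these null sets over the finitely many possible $(T',M')$. Every trajectory that converges to $0$ and avoids $Y$ is typical. By Theorem~\ref{t1} and Lemma~\ref{linear}, a trajectory starting near $0$ converges to $0$, uses finitely many stepsizes, and stays where the corresponding maps $x\mapsto x-\tau e^{rk}\nabla f(x)$ are local diffeomorphisms. Preimages of null sets under local diffeomorphisms are null, and there are countably many finite compositions of these maps. So almost every such trajectory avoids $Y$.

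\subsection{The exact rate}
Let the trajectory be typical. If $F(q,T)>M$, then \eqref{pseudo}, \eqref{settled} and Lemma~\ref{product}(ii) give
$$\frac{v_q^{s+1}}{\|v^{s+1}\|}\le\frac12\frac{v_q^s}{\|v^s\|}+o_s(1),\qquad\text{hence}\qquad\frac{v_q^s}{\|v^s\|}\to0.$$
If $X<\sigma_b$, this applies to every $q<b$, by Lemma~\ref{shape}. All limit directions then lie in the top eigenspace, where \eqref{adm} reads $be^{r(N-2)}\le2\le be^{r(N-1)}$. This proves (3).

Now assume the hypotheses of (2). The components with $a<q<b$ become negligible in the same way. Since $\sigma_b<T<\sigma_a$, we have $p_s=a$ and $q_s=b$, so both $a$ and $b$ stay visible. Put
$$u_s=\log\frac{b\,v_b^s}{a\,v_a^s},\qquad D=\ell_b-\ell_a,\qquad\text{so that}\qquad u_{s+1}=u_s+D(N_s)+o_s(1).$$
With $\mu_q=|1-qe^{r(N-1)}|$ we have $D(N)-D(N-1)=\log(\mu_b/\mu_a)$. This is negative while $e^{r(N-1)}<2/(a+b)$, is positive beyond that value, and tends to $\log\kappa$. So $D$ has a unique positive zero $N_*$.

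For $rN$ in a small fixed neighborhood of $T$ we have $0<\mu_a<1<\mu_b$. Define there
$$\Lambda(N)=\frac12\log\frac{\mu_a^{-2}-1}{1-\mu_b^{-2}}.$$
For a linear run in the two extreme eigenspaces, the $N$-th step increases the gradient exactly when the logarithm of the ratio of the two gradient components after that step exceeds $\Lambda(N)$. Hence \eqref{adm} and \eqref{pseudo} give
\begin{equation}\label{window}
\Lambda(N_s)-o_s(1)\le u_{s+1}\le\Lambda(N_s-1)+D(N_s)-D(N_s-1)+o_s(1).
\end{equation}
In this neighborhood $\Lambda$, $\log\mu_a$ and $\log\mu_b$ are bounded and change by $O(r)$ when $N$ changes by $1$, and the slope of $D$ is at least $1/C$. So \eqref{window} gives $u_s=O(1)$. It follows that $D(N_s)=O(1)$ and $N_s=N_*+O(1)$.

Let $J$ be an interval between consecutive integers that contains $N_*$. Let $\Delta$ and $\Delta_b$ be the slopes of $D$ and $\ell_b$ on $J$. Then
\begin{equation}\label{affine}
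D(N_s)=\Delta(N_s-N_*)+O(r),\qquad\ell_b(N_s)=\ell_b(N_*)+\Delta_b(N_s-N_*)+O(r),
\end{equation}
and both errors vanish if $N_s\in J$. A second use of \eqref{window} shows that all $u_s$ with $s$ large lie in one interval of length $\Delta+O(r)$. Hence $|D(N_s)|\le\Delta+O(r)$, that is, $|N_s-N_*|\le1+Cr$. If $\operatorname{dist}(N_*,\mathbb Z)>Cr$, this forces $N_s\in J$.

Since $u_s$ is bounded, the averages of $D(N_s)$ tend to $0$. Since $b$ stays visible, $s^{-1}\log\|v^s\|=s^{-1}\sum_{j<s}\ell_b(N_j)+o_s(1)$. Averaging \eqref{affine} gives
$$\frac{n_s}s=N_*+O(r)+o_s(1),\qquad\frac{\log\|v^s\|}s=\ell_b(N_*)+O(r)+o_s(1),$$
without the terms $O(r)$ if eventually $N_s\in J$. We divide and use $N_*\asymp1/r$ and $\ell_b(N_*)=O(1/r)$. This proves all of (2) except \eqref{expansion}.

The main term in Lemma~\ref{product}(iii) has second derivative $O(r)$ in $N$, so that formula also holds for real $N$ with $rN$ near $T$. It gives $D(T/r)=O(\Omega)$, hence $N_*=T/r+\xi$ with $\xi=O(\Omega)$. Taylor expansion gives, for $q\in\{a,b\}$,
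$$-c_rN_*=\ell_q(N_*)=-\frac Mr+\Big(\xi-\frac12\Big)\phi_q-W_q+O(r\Omega^2).$$
Since $M/r=c(N_*-\xi)$, this becomes
$$(c_r-c)N_*+\frac c2=W_q-\Big(\xi-\frac12\Big)(\phi_q+c)+O(r\Omega^2).$$
Eliminating $\xi$ between the two equations and using $1/N_*=r/T+O(r^2\Omega)$ yields \eqref{expansion}. \qed

\section{Proof of Theorem \ref{t3}}

Constants may now depend on $f,K,\tau$, but not on $r$.

\subsection{Every run decreases $f$}
Let $L=\max_K\|\nabla^2f\|$, let $x\in K$ and let $g=\nabla f(x)\ne0$. As long as the segment from $x$ to $x-hg$ lies in $K$, we have $f(x-hg)\le f(x)-h(1-hL/2)\|g\|^2$. By continuity the segment does lie in $K$ for $h\le3\tau/2$. So each step with $e^{rk}\le3/2$ stays in $K$ and decreases $f$ by at least $\tau\|g\|^2/4$. Let $m\ge1/(3r)$ be the number of such $k$.

We claim that, for small $r$, a run starting at $v\in K$ either reaches a critical point in $K$ or ends at a point $v^+$ with
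\begin{equation}\label{descent}
f(v^+)\le f(v)-\frac\tau4\|\nabla f(v)\|^2.
\end{equation}
This is clear if the run has at most $m$ steps. Otherwise let $y\in K$ be the point reached after $m$ steps, and let $\gamma=\|\nabla f(y)\|$. The gradient has not increased so far, so
\begin{equation}\label{reserve}
f(y)\le f(v)-\frac\tau4\|\nabla f(v)\|^2-\frac\tau4(m-1)\gamma^2.
\end{equation}
In particular $\gamma^2\le Cr$.

There are finitely many critical points $x^*$ in $K$. By non-degeneracy we can fix $H\ge2\tau$ and then $\rho>0$ such that, for $0<\|x-x^*\|\le\rho$, we have $\|x-x^*\|\le C_0\|\nabla f(x)\|$, and every stepsize in $[H,2H]$ increases the gradient. For small $r$, the point $y$ lies in one of these balls, so $\|y-x^*\|\le C_0\gamma$.

A step with stepsize at most $2H$, taken from a point within $C_0\gamma$ of $x^*$ whose gradient has norm at most $\gamma$, lands within $(C_0+2H)\gamma\le\rho$ of $x^*$. If the run continues, the new gradient has norm at most $\gamma$, so the new point is again within $C_0\gamma$ of $x^*$. By induction, the run reaches $x^*$ or ends before the stepsize exceeds $2H$. In the latter case $\|v^+-x^*\|\le C\gamma$, so $f(v^+)\le f(y)+C\gamma^2$. Together with \eqref{reserve} this proves \eqref{descent} for small $r$.

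Suppose no critical point is reached. By \eqref{descent}, $x_{n_s}\in K$ and $g_{n_s}\to0$. Stepsizes and run lengths are bounded, so the total length of the steps in the $s$-th run tends to $0$. All limit points belong to the finite set of critical points in $K$. Hence $x_n$ converges.

\subsection{Saddles are avoided}
Suppose the limit $x^*=0$ is not reached and $A=\tau\nabla^2f(0)$ has a negative eigenvalue. Let $\Pi$ be the projection onto the negative eigenspaces, and let $v^s=x_{n_s}$. By \eqref{descent}, for large $s$,
$$\sum_{j\ge0}\|v^{s+j}\|^2\le C\big(f(v^s)-f(0)\big)\le C\|v^s\|^2.$$
Linear steps do not shrink $\Pi v$, so $\|\Pi v^{s+j}\|\ge\|\Pi v^s\|-o_s(1)\|v^s\|$ for each fixed $j$. Keeping $J$ terms of the sum gives $\limsup\|\Pi v^s\|^2/\|v^s\|^2\le C/J$ for every $J$. Thus $\Pi v^s=o_s(1)\|v^s\|$.

It follows that $A$ has positive eigenvalues. Passing to the limit in the restart rule as in Lemma~\ref{linear}, we see that \eqref{pseudo} holds with pairs that are admissible for the positive part of $A$. (The two conditions on $N$ follow from \eqref{adm}, because every $P_N(A)$ is invertible.) The argument of \S\ref{settle} uses only \eqref{pseudo}, so \eqref{settled} holds. Now repeat \S\ref{null} with the negative eigenspaces added to $E$; on them $|P_N|\ge1\ge\alpha$. Then $E\ne\{0\}$ for every $(T',M')$, so the trajectory enters a null set that does not depend on the trajectory.

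We have thus found one null set $Y$, containing the critical points, such that every trajectory from $K$ that avoids $Y$ converges to a local minimum and is typical. It remains to pull $Y$ back, as in \cite{MB}. Each $x$ lies in at most $d$ of the closed sets $\Sigma_h=\{x:\det(I-h\nabla^2f(x))=0\}$. So only countably many $\Sigma_h$ have positive measure. Outside a countable set of $r$, the sets $\Sigma_{\tau e^{rk}}$ with $k\ge1$ are therefore null. Steps with $k=0$ start in $K$, which is disjoint from $\Sigma_\tau$. By the inverse function theorem, every step pulls null sets back to null sets. Hence almost every trajectory from $K$ avoids $Y$. \qed

\section{Two examples}

\subsection{A well-conditioned quadratic}\label{ex:small}
Let $f(x,y)=3x^2+4y^2$ and $\tau=0.1$, so that $a=0.6$ and $b=0.8$. Then
$$F(a,\sigma_b)=\Phi(1.5)-\Phi(0.6)=1.64\ldots>1.39\ldots=\Phi(2)-\Phi(0.8)=F(b,\sigma_b).$$
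Hence $X<\sigma_b$; numerically $X\approx0.64$ and $\sigma_b\approx0.92$. The formula of \cite{CS} predicts runs of length about $0.64/r$ and the rate $2.04$. However, no run can end before step $\sigma_b/r$, because until then both coordinates are shrinking. By Theorem~\ref{t2} the limiting rate is $F(b,\sigma_b)/\sigma_b\approx1.52$.

\subsection{A loss of order $r$}\label{ex:sharp}
Take a quadratic in two variables with $a=1/125$ and $b=1/5$. Let $r=(\log5)/(j+\frac12)$ for a large integer $j$, so that $\omega_a=\omega_b=-\log2$. Since $\kappa=25$, we have $ae^T<1$. Thus $c$ is the mean of the increasing function $-\log(1-ae^s)$ over $[0,T]$, which gives $2W_a<c<-\phi_a$. The fraction in \eqref{expansion} is then a convex combination of $W_a<c/2$ and $W_b<0$. So the coefficient of $r$ is a negative constant, and the factor $1-Cr$ in Theorem~\ref{t1} cannot be replaced by $1-o(r)$.

\section{Comments and Remarks}

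\subsection{The exceptional set}
If $r\le\rho$ with $\rho$ small and $r\Omega>\delta$, then $|\sin(\pi r^{-1}\log q)|\le Ce^{-\delta/\rho}$ for some eigenvalue $q$. This condition is periodic in $1/r$. So the values of $r\le\rho$ excluded by the hypothesis $r\Omega\le\delta$ have measure $O(\rho e^{-\delta/\rho})$. Formula \eqref{expansion} describes how the rate changes as $r$ approaches this set, an effect that was observed numerically in \cite[\S5.2]{CS}.

\subsection{What remains open}
Only the upper bound on $\|x_n-x^*\|$ is uniform in the spectrum. The thresholds in Theorems~\ref{t2} and~\ref{t3} depend on the problem, and for non-quadratic $f$ the neighborhoods in Theorems~\ref{t1} and~\ref{t2} may depend on $r$. In the borderline cases excluded from parts (2) and (3) of Theorem~\ref{t2}, we determine only the leading term. When $N_*$ in part (2) is within $Cr$ of an integer, the limit points of $R_n$ agree up to $O(r^2)$, but we do not know whether $R_n$ converges.

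\end{document}
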